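\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}
\title{Maximum Power of Feedback Control with Arbitrary Position Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a Langevin system can convert information into work when both the position sensor and the feedback protocol may be chosen freely. The sensor reads the current position and is limited only by a sensitivity rate $J$, defined through the relative entropy of its outcomes. For $d$ observed coordinates with diffusion constants at most $D$, we prove that the entropy production and transfer entropy rates obey $\dot\sigma\geq-\dot I+2\dot I^3/(d^2DJ)$ in the limit of long times and continuous measurement. The coefficient is optimal. In the same limit, the maximum power of $d$ identical overdamped coordinates is $d\,k_{\rm B}T\sqrt{2DJ/27}$, and a closed formula holds at any mass. If only the Fisher information rate $F$ of the sensor is bounded, the law fails for large $d$. The overdamped power, maximized also over the sampling interval, then equals $d^{3/2}k_{\rm B}T\sqrt{DF}$ up to universal constant factors. A Kalman engine attains the first law, and a Szilard engine with exponentially many wells attains the second.
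\end{abstract}

\maketitle

\section{Introduction}

A controller that observes a thermal system can draw work from a single heat bath~\cite{Szilard,Toyabe}. Sagawa and Ueda~\cite{SU}, extending Refs.~\cite{Cao,SU2010,HV}, showed that repeated measurement and feedback obey
\begin{equation}
\langle\sigma\rangle\geq-\langle I_{\rm c}\rangle .
\label{SU}
\end{equation}
Here $\sigma$ is the entropy production, and $I_{\rm c}$ is the information acquired by the measurements, now called the transfer entropy. Their theory allows general measuring devices. Yet it does not tell us how much power such a device can deliver, for two reasons.

First, inequality~(\ref{SU}) contains no time scale. Equality requires reversible feedback~\cite{HP}, whereas an engine that delivers power must dissipate.

Second, $\langle I_{\rm c}\rangle$ is not a specification of the device. The controller shapes the distribution that will be measured next. By spreading that distribution, it obtains more information from the same sensor. The information therefore has to be optimized together with the dissipation needed to create it.

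Finite-time engines have been optimized for harmonic systems with linear sensors~\cite{Bauer,Sandberg,Taghvaei,Saha,Panizon}. General trade-offs have also been derived in terms of current fluctuations or transport distances~\cite{Tanogami,Kamijima,Tojo}. The former results fix the form of the sensor, and the latter involve quantities that depend on the protocol. They leave open whether a better designed sensor of the same precision can deliver more power.

In this paper, we answer this question for position sensors, allowing arbitrary nonlinearity, noise and adaptation. The answer depends on how precision is measured. If it is measured by relative entropy, inequality~(\ref{SU}) acquires a universal cubic term in the limit of continuous measurement, and no sensor then outperforms the linear one. If it is measured by Fisher information alone, a collective sensor can increase the power of $d$ coordinates by a factor of order $\sqrt d$, and no more. Throughout, power means the output of the controlled system, with the cost of running the controller excluded.

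The plan of the paper is the following.

In Sec.~II, we recall the thermodynamics of Langevin systems with inertia, hidden coordinates and several baths.

In Sec.~III, we define the precision of a sensor and prove the key inequality. It compares the information gained by a measurement with the distance over which the distribution was transported before it.

In Sec.~IV, we formulate feedback control and its entropy balance.

In Sec.~V, we derive the main results: finite-time second laws, the exact maximum power, and bounds for Fisher information and for non-Markovian measurements.

In Sec.~VI, we construct the two engines that establish the lower bounds.

In Sec.~VII, we summarize and state what remains open. Appendix~A derives the speed limit used in Sec.~II.

\section{Review of Langevin Thermodynamics}

This section fixes the class of systems and the known facts that we need.

\subsection{Dynamics}

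Consider finitely many coordinates $q_i$ that obey
\begin{equation}
m_i\ddot q_i=-\eta_i\dot q_i+f_i(q,t)+\sqrt{2\eta_ik_{\rm B}T_i}\,\xi_i(t),
\label{Langevin}
\end{equation}
where the $\xi_i$ are independent unit white noises. A coordinate with $m_i=0$ is overdamped. The force $f_i$ includes interactions and external control, and need not be conservative or bounded. The phase-space point $z$ consists of all positions and the velocities $v_i$ of the massive coordinates.

A sensor has access to $d$ of the positions, which form a vector $x\in\mathbb R^d$. The rest of $z$ is hidden. We set $D_i:=k_{\rm B}T_i/\eta_i$ and let $D$ be the largest $D_i$ among the observed coordinates.

As usual in stochastic thermodynamics~\cite{Seifert}, we consider protocols for which second moments, entropies and mean heats are finite, and the densities are regular enough for integration by parts.

\subsection{Entropy Production and Speed Limit}

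Let $S(t)$ be the Shannon entropy of $z$, let $Q_i$ be the heat absorbed from bath $i$, and put $\beta_i:=(k_{\rm B}T_i)^{-1}$. The distribution $\mu_t$ of $x$ satisfies a continuity equation $\partial_t\mu_t=-\nabla\cdot(\bar u\mu_t)$ with a local mean velocity $\bar u(x,t)$. For a fixed protocol,
\begin{equation}
\dot S-\sum_i\beta_i\langle\dot Q_i\rangle\geq\frac{\langle|\bar u|^2\rangle}{D},
\label{EP}
\end{equation}
with equality if all coordinates are observed and overdamped and have $D_i=D$.

The Wasserstein distance $\mathcal W(\mu,\mu')$ is the minimum of $\langle|x'-x|^2\rangle^{1/2}$ over pairs with $x\sim\mu$ and $x'\sim\mu'$. It obeys
\begin{equation}
\mathcal W(\mu_t,\mu_{t'})^2\leq(t'-t)\int_t^{t'}\langle|\bar u|^2\rangle\,dt''.
\label{BB}
\end{equation}
Inequalities~(\ref{EP}) and (\ref{BB}) form the known thermodynamic speed limit~\cite{Aurell,DS}; see Appendix~A.

\section{Measurement}

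In this section we study a single measurement. We write $I(\cdot:\cdot)$ for the averaged mutual information and $D_{\rm KL}$ for the relative entropy. All distributions of $x$ have finite second moments, but need not have densities.

\subsection{Sensitivity and Fisher Information}

A sensor is a family of probability densities $P[y|x]$, defined for all $x\in\mathbb R^d$. The outcome $y$ may be discrete or continuous and have any number of components. We call \emph{sensitivity} the smallest $\mathcal J$ such that
\begin{equation}
D_{\rm KL}\bigl(P[\cdot|x]\,\|\,P[\cdot|x']\bigr)\leq\frac{\mathcal J}{2}|x-x'|^2
\label{J}
\end{equation}
for all $x,x'$. We call \emph{Fisher bound} the smallest $\mathcal F$ such that
\begin{equation}
\int\Bigl(\sqrt{P[y|x]}-\sqrt{P[y|x']}\Bigr)^2dy\leq\frac{\mathcal F}{4}|x-x'|^2 .
\label{F}
\end{equation}
For a smooth sensor, $\mathcal F$ is the supremum over $x$ of the largest eigenvalue of the Fisher information matrix, and $\mathcal F\leq\mathcal J$.

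The two numbers often coincide. If $y=h(x)+{}$unit Gaussian noise, with any nonlinear vector function $h$, both equal the squared Lipschitz constant of $h$. They also coincide for exponential families with natural parameter $x$, such as a logistic threshold detector.

If all likelihood ratios $P[y|x]/P[y|x']$ are at most $e^\Lambda$, then
\begin{equation}
\mathcal J\leq(1+\Lambda/2)\,\mathcal F.
\label{weak}
\end{equation}
This standard estimate follows from $t^2\ln t^2-t^2+1\leq(2+\Lambda)(t-1)^2$ for $0\leq t\leq e^{\Lambda/2}$, which is Taylor's formula at $t=1$. Thus $\mathcal J$ and $\mathcal F$ also agree for weak measurements, $\Lambda\to0$.

\subsection{Smoothed Information}

Let $x\sim\mu$. Let $\zeta$ be an independent Gaussian vector with mean zero, variance $s$ per component and density $\gamma_s$. We define
\begin{equation}
G_s[\mu]:=I(x:g)\geq0,\qquad g:=x+\zeta .
\end{equation}
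This is the information that a fictitious linear sensor would obtain. It will serve as a potential for the information stored in the uncertainty of $x$.

Suppose that $\mu$ is transported to $\mu'$ and that $x'\sim\mu'$ is then measured. Let $\mu'_y$ be the posterior and $g':=x'+\zeta$. By the chain rule,
\begin{equation}
\begin{split}
\Delta G&:=I(x':y)+\langle G_s[\mu'_y]\rangle-G_s[\mu]\\
&=I(x':g',y)-G_s[\mu]\\
&=G_s[\mu']-G_s[\mu]+I(x':y|g').
\end{split}
\label{DG}
\end{equation}

\textit{Lemma 1.} For a sensor with sensitivity at most $\mathcal J$, put $j:=s\mathcal J>0$ and $\alpha:=\mathcal W(\mu,\mu')/\sqrt{sd}$. Then
\begin{align}
\frac{\Delta G}{d}&\leq\Gamma(j,\alpha):=\frac{2j}{3}+\frac{\alpha^2}{6j}+\frac{\alpha^2+j\alpha+j\alpha^2}{2},
\label{key}\\
\frac{\Delta G}{d}&\leq\frac{j+\alpha}{2}.
\label{crude}
\end{align}
Moreover, for any $\mu$ and $\mu'$,
\begin{equation}
G_s[\mu']-G_s[\mu]\leq\tfrac12\sqrt{d/s}\;\mathcal W(\mu,\mu').
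\label{Lip}
\end{equation}

We prove the lemma in three steps.

\textit{Step 1: Decomposition of the estimation error.}
Let $\hat x(g):=\langle x|g\rangle$, $e:=x-\hat x(g)$ and $\phi(x):=\langle e|x\rangle$. Define numbers $w$ and $a$ by
\begin{equation}
\langle|e|^2\rangle=w\,sd,\qquad\langle|\phi|^2\rangle=a\,sd .
\end{equation}
Since $e$ is orthogonal to functions of $g$, we have $\langle e\cdot\zeta\rangle=-\langle e\cdot x\rangle=-w\,sd$. We also have $\langle e\cdot\phi\rangle=a\,sd$ and $\langle\phi\cdot\zeta\rangle=0$. Hence the residual $r(x,g):=e-\phi(x)+w\zeta$ satisfies
\begin{equation}
\langle|r|^2\rangle=(w-w^2-a)\,sd .
\end{equation}
In particular,
\begin{equation}
0\leq w\leq1,\qquad a\leq w(1-w)\leq\tfrac14 .
\label{Bessel}
\end{equation}
We introduce
\begin{equation}
\begin{split}
\chi(x,g)&:=x-\phi(x)+w(g-x)\\
&=\hat x(g)+r(x,g).
\end{split}
\label{chi}
\end{equation}
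Unlike $\hat x$, this function is affine in $g$.

\textit{Step 2: A reference distribution.}
Couple $x$ and $x'$ optimally, independently of $\zeta$, and put $\Delta:=x'-x$. Then $g'=g+\Delta$. The function
\begin{equation}
R[g',y]:=\int\mu(d\tilde x)\,\gamma_s(g'-\tilde x)\,P[y|\chi(\tilde x,g')]
\end{equation}
is a normalized density. Positivity of relative entropy therefore gives
\begin{equation}
I(x':g',y)\leq\Bigl\langle\ln\frac{\gamma_s(\zeta)P[y|x']}{R[g',y]}\Bigr\rangle .
\label{var}
\end{equation}

Let $p$ be the density of $g$. Draw $\tilde x$ from the conditional distribution of $x$ given $g$, independently of all other variables given $g$. Bayes' rule gives
\begin{equation}
\frac{R[g',y]}{p(g)}=\Bigl\langle\frac{\gamma_s(g'-\tilde x)}{\gamma_s(g-\tilde x)}P[y|\chi(\tilde x,g')]\Bigr\rangle_{\tilde x},
\end{equation}
where the average is over $\tilde x$ alone. We insert this into (\ref{var}) and apply Jensen's inequality to the logarithm. Using $G_s[\mu]=\langle\ln[\gamma_s(\zeta)/p(g)]\rangle$ and (\ref{J}), we find
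\begin{equation}
\begin{split}
\Delta G\leq{}&\frac{\langle\Delta\cdot(g-\tilde x)\rangle}{s}+\frac{\langle|\Delta|^2\rangle}{2s}\\
&+\frac{\mathcal J}{2}\langle|x'-\chi(\tilde x,g')|^2\rangle .
\end{split}
\label{three}
\end{equation}

\textit{Step 3: Evaluation.}
In the first term, $\tilde x$ averages to $\hat x(g)$, and $g-\hat x(g)=\zeta+e$. Since $\zeta$ is independent of $(x,x')$, this term equals $\langle\Delta\cdot\phi(x)\rangle/s\leq d\alpha\sqrt a$. The second term is $d\alpha^2/2$.

For the third term, Eq.~(\ref{chi}) gives
\begin{equation}
x'-\chi(\tilde x,g')=e-r(\tilde x,g)+(1-w)\Delta .
\end{equation}
The pair $(\tilde x,g)$ has the same distribution as $(x,g)$, and $\langle e|\tilde x,g\rangle=0$. Hence
\begin{equation}
\langle|e-r(\tilde x,g)|^2\rangle=b\,sd,\qquad b:=2w-w^2-a .
\end{equation}
By the triangle inequality in $L^2$,
\begin{equation}
\frac{\Delta G}{d}\leq\alpha\sqrt a+\frac{\alpha^2}{2}+\frac j2\bigl[\sqrt b+(1-w)\alpha\bigr]^2 .
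\label{master}
\end{equation}
Now $\alpha\sqrt a\leq3ja/2+\alpha^2/(6j)$, and (\ref{Bessel}) yields
\begin{equation}
3a+b\leq4w-3w^2\leq\tfrac43 .
\end{equation}
Also $(1-w)\sqrt b\leq1/2$, because $b\leq1-(1-w)^2$. Substituting these bounds into (\ref{master}) proves (\ref{key}).

For a constant outcome, (\ref{master}) holds with $j=0$ and gives $G_s[\mu']-G_s[\mu]\leq d(\alpha+\alpha^2)/2$. We apply this to $n$ equal pieces of the path $x+t\Delta$, $0\leq t\leq1$, and let $n\to\infty$. This proves (\ref{Lip}).

Finally, taking $P[y|g']$ evaluated at the position $g'$ as the reference distribution gives
\begin{equation}
I(x':y|g')\leq\tfrac12\mathcal J\langle|\zeta|^2\rangle=\tfrac12\mathcal Jsd .
\label{condJ}
\end{equation}
Together with (\ref{DG}) and (\ref{Lip}), this proves (\ref{crude}). $\square$

We note that Polyanskiy and Wu~\cite{PW} established the Wasserstein continuity of Gaussian-smoothed entropy, with a constant that depends on second moments. Here we need a constant independent of $\mu$, because the controller can make the distribution arbitrarily wide. Above all, we need the joint estimate~(\ref{key}), in which transport and measurement are controlled by the same number $w$.

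\subsection{Sensors with Bounded Fisher Information}

A finite Fisher bound does not imply a finite sensitivity. Inequality~(\ref{condJ}) nevertheless has a substitute.

\textit{Lemma 2.} For any $\mu$ and any sensor with Fisher bound $\mathcal F$,
\begin{equation}
I(x:y|g)\leq\tfrac12(d+2)\,\mathcal Fsd .
\label{condF}
\end{equation}
Consequently, (\ref{crude}) holds with $j=(d+2)s\mathcal F$.

For the proof, write $g_s$ for $g$. We use the formula of Guo, Shamai and Verd\'u~\cite{GSV},
\begin{equation}
G_s[\mu]=\int_s^\infty\frac{\langle|x-\langle x|g_{s'}\rangle|^2\rangle}{2s'^2}\,ds' .
\label{IMMSE}
\end{equation}
Applied to $I(g_s:y)=G_s[\mu]-\langle G_s[\mu_y]\rangle$, it gives $I(g_s:y)=\int_s^\infty V_{s'}\,ds'/(2s'^2)$, where
\begin{equation}
V_s:=\bigl\langle|\langle x|g_s,y\rangle-\langle x|g_s\rangle|^2\bigr\rangle .
\end{equation}
By data processing and lower semicontinuity, $I(g_s:y)\to I(x:y)$ as $s\to0$. Therefore
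\begin{equation}
I(x:y|g_s)=I(x:y)-I(g_s:y)=\int_0^s\frac{V_{s'}}{2s'^2}\,ds' .
\label{intV}
\end{equation}

Fix $g_s$. Let $E$ and $E'$ denote averages over two independent samples $x$ and $x'$ of the conditional distribution. Put $\psi_y(x):=\sqrt{P[y|x]}$. The contribution of this $g_s$ to $V_s$ is $\int|C_y|^2/E\psi_y^2\,dy$, where
\begin{equation}
\begin{split}
C_y&:=EE'\bigl[(x-x')\psi_y(x)^2\bigr]\\
&=EE'\bigl[(x-x')\psi_y(x)\{\psi_y(x)-\psi_y(x')\}\bigr].
\end{split}
\end{equation}
The added term vanishes by antisymmetry. We apply the Cauchy--Schwarz inequality first in $x$ and then in $x'$, and integrate over $y$ using (\ref{F}). The result is
\begin{equation}
\int\frac{|C_y|^2}{E\psi_y^2}\,dy\leq\frac{\mathcal F}{4}\,E\bigl(E'|x-x'|^2\bigr)^2 .
\label{fourth}
\end{equation}

Put $Z:=x-g_s$, $A:=|Z|^2$ and $B:=Z\cdot EZ$. Then $E'|x-x'|^2=A+EA-2B$ and $EB^2\leq EA\,EB$. Hence
\begin{equation}
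\begin{split}
&E(A+EA-2B)^2\\
&\quad=4(EA)^2-8EA\,EB+E(A-EA-2B)^2\\
&\quad\leq4(EA)^2+2\,{\rm Var}A\leq4EA^2 .
\end{split}
\end{equation}
Averaging over $g_s$ gives $V_s\leq\mathcal F\langle|\zeta|^4\rangle=\mathcal Fd(d+2)s^2$. Equation~(\ref{intV}) then yields (\ref{condF}). $\square$

Earlier bounds on mutual information by Fisher information, such as those of Ref.~\cite{Aras}, assume a smooth or log-concave prior. A controller need not respect such an assumption, and Lemma~2 does not make one.

\section{Feedback Control}

We now combine the dynamics of Sec.~II with repeated measurements.

\subsection{Formulation}

Let $0=t_0<t_1<\cdots<t_N=\tau$. At each time $t_n$ with $n\geq1$, the controller obtains an outcome $y_n$ with probability $P[y_n|x_n,Y_{n-1}]$, where $x_n:=x(t_n)$ and $Y_n:=(y_1,\dots,y_n)$. The sensor may thus be redesigned after every outcome. The measurement has no back-action. Between $t_n$ and $t_{n+1}$, the forces may depend on $Y_n$ in any way.

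We denote the sensitivity and the Fisher bound of the $n$th sensor by $\mathcal J_n$ and $\mathcal F_n$. They may depend on $Y_{n-1}$.

The transfer entropy and the entropy production are those of Ref.~\cite{SU}:
\begin{align}
\langle I_{\rm c}\rangle&=\sum_{n=1}^NI(x_n:y_n|Y_{n-1}),\\
\sigma&=-\ln P_0^\dagger[z_N^*|Y_N]+\ln P_0[z_0]-\sum_i\beta_iQ_i .
\end{align}
Here $z^*$ is the time reversal of $z$, $P_0$ is the initial density, and $P_0^\dagger$ is any normalized initial density of the backward process. We write $\ell_0^2:=\langle|x_0-\langle x_0\rangle|^2\rangle$.

\subsection{Entropy Balance}

Given the outcomes obtained so far, the protocol is fixed until the next measurement. Section~II therefore applies to the conditional density. From now on $\bar u$ is the local mean velocity of that density, and
\begin{equation}
U:=\frac1D\int_0^\tau\langle|\bar u|^2\rangle\,dt,
\end{equation}
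where the average includes the outcomes.

Let $\mu_n$ and $\mu_n^-$ be the distributions of $x_n$ given $Y_n$ and $Y_{n-1}$, respectively. Put $\mathcal W_n:=\mathcal W(\mu_{n-1},\mu_n^-)$. By (\ref{BB}) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_n\frac{\langle\mathcal W_n^2\rangle}{t_n-t_{n-1}}\leq DU,\qquad
\sum_n\langle\mathcal W_n\rangle\leq\sqrt{D\tau U}.
\label{length}
\end{equation}

The $n$th measurement lowers the mean conditional entropy of $z$ by $I(x_n:y_n|Y_{n-1})$. Let $\Delta S:=S(z_N|Y_N)-S(z_0)$. The entropy changes between measurements then add up to $\langle I_{\rm c}\rangle+\Delta S$. Integrating (\ref{EP}) gives
\begin{equation}
\begin{split}
U&\leq\langle I_{\rm c}\rangle+\Delta S-\sum_i\beta_i\langle Q_i\rangle\\
&\leq\langle\sigma\rangle+\langle I_{\rm c}\rangle .
\end{split}
\label{balance}
\end{equation}
The second line follows from the positivity of relative entropy. It is an equality when $P_0^\dagger[z_N^*|Y_N]$ is the conditional density of $z_N$.

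When all baths have the same temperature $T$, we define the power as
\begin{equation}
\mathcal P:=\limsup_{\tau\to\infty}\frac{\langle Q\rangle}{\tau},
\end{equation}
where $Q:=\sum_iQ_i$. By the first law, this is the rate of work extraction whenever the mean energy stays bounded. In every statement about $\mathcal P$, we require that $\langle|z_N|^2\rangle$ grow at most polynomially with $\tau$. Then $\Delta S$ is bounded above by $O(\ln\tau)$, so that free expansion cannot contribute to the power.

\section{Second Laws and Maximum Power with Feedback Control}

We now derive the main results. Sections~V\,A--V\,C concern the sensitivity, Sec.~V\,D the Fisher information, and Sec.~V\,E sensors that read past positions.

\subsection{Second Law for Arbitrary Measurement Times}

\textit{Theorem 1.} Consider any process of Sec.~IV with finite total sensitivity $\mathcal J:=\sum_n\langle\mathcal J_n\rangle$. Then
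\begin{equation}
\langle I_{\rm c}\rangle^3\leq\frac{27}{32}\,d^2\mathcal J\Bigl(\ell_0+\sqrt{D\tau U}\Bigr)^2,
\label{T1}
\end{equation}
where $U\leq\langle\sigma\rangle+\langle I_{\rm c}\rangle$. If the temperature is uniform and $\limsup\mathcal J/\tau\leq J$, then
\begin{equation}
\mathcal P\leq d\,k_{\rm B}T\sqrt{DJ/8}.
\label{P1}
\end{equation}

To prove this, we condition on $Y_{n-1}$ and apply (\ref{crude}) with $\mu=\mu_{n-1}$ and $\mu'=\mu_n^-$. After averaging and summing over $n$, the potentials $\langle G_s[\mu_n]\rangle$ telescope. The last one is nonnegative. The first is at most $\frac12\sqrt{d/s}\,\ell_0$, by (\ref{Lip}) applied to a point mass. With (\ref{length}), we obtain for every $s>0$
\begin{equation}
\langle I_{\rm c}\rangle\leq\frac{sd\mathcal J}{2}+\frac12\sqrt{\frac ds}\Bigl(\ell_0+\sqrt{D\tau U}\Bigr).
\label{lin}
\end{equation}
Minimizing over $s$ gives (\ref{T1}).

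Inserting (\ref{lin}) into (\ref{balance}) and maximizing over $U$ gives $\beta\mathcal P\leq sdJ/2+dD/(16s)$. Minimizing over $s$ gives (\ref{P1}). $\square$

\subsection{Second Law for Continuous Measurement}

We next take equally spaced measurements, $t_n=n\Delta t$, with $\mathcal J_n\leq J\Delta t$. As in Ref.~\cite{SU}, continuous measurement means the limit $\Delta t\to0$. The linear sensor considered there has $J=1/R$, where $R$ is the noise intensity.

\textit{Theorem 2.} For any such process and any $\nu>0$ with $U\leq2d\tau\nu^3/(DJ)$,
\begin{equation}
\langle I_{\rm c}\rangle\leq d\nu\tau(1+\nu\Delta t)^2+\frac d2\ln\Bigl(1+\frac{J\ell_0^2}{d\nu}\Bigr).
\label{T2}
\end{equation}
Consider a sequence of such processes with $\Delta t\to0$, $\tau\to\infty$, fixed $d,D,J$ and bounded $\ell_0$. If $\langle I_{\rm c}\rangle/\tau$ and $\langle\sigma\rangle/\tau$ have finite limits $\dot I$ and $\dot\sigma$, then
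\begin{equation}
\dot\sigma\geq-\dot I+\frac{2\dot I^3}{d^2DJ}.
\label{cubic}
\end{equation}
For every $\dot I>0$, there is a sequence that attains equality.

For the proof, choose $s=\nu/J$, so that $j=\nu\Delta t$ in Lemma~1. By (\ref{length}),
\begin{equation}
\frac1N\sum_n\frac{\langle\mathcal W_n^2\rangle}{sd}\leq\frac{D\Delta t\,U}{Nsd}\leq2j^2 .
\end{equation}
We telescope (\ref{key}) in the same way as before. Since $\Gamma$ is increasing and concave in $\alpha^2$, Jensen's inequality gives
\begin{equation}
\langle I_{\rm c}\rangle\leq G_s[\mu_0]+Nd\,\Gamma(j,\sqrt2j).
\end{equation}
Here
\begin{equation}
\Gamma(j,\sqrt2j)=j+(1+2^{-1/2})j^2+j^3\leq j(1+j)^2 .
\end{equation}
Also $G_s[\mu_0]\leq\frac d2\ln[1+\ell_0^2/(sd)]$, because a Gaussian maximizes entropy at fixed variance. This proves (\ref{T2}).

Now take any $\nu$ with $2d\nu^3/(DJ)>\dot\sigma+\dot I$. By (\ref{balance}), inequality~(\ref{T2}) applies to all sufficiently late members of the sequence, and it gives $\dot I\leq d\nu$. This proves (\ref{cubic}). Equality is shown in Sec.~VI\,A. $\square$

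Inequality~(\ref{cubic}) holds with inertia, interactions, hidden coordinates and several temperatures. Its only parameters are $d$, $D$ and $J$, none of which depends on the feedback protocol. In terms of the efficiency $\epsilon:=-\dot\sigma/\dot I>0$, it reads
\begin{equation}
-\dot\sigma\leq d\,\epsilon\sqrt{(1-\epsilon)DJ/2}.
\end{equation}
The right-hand side vanishes at $\epsilon=1$ and is largest at $\epsilon=2/3$. By (\ref{weak}), inequality~(\ref{cubic}) also holds with the Fisher information rate in place of $J$ for all sensors with $\Lambda\to0$.

\subsection{Exact Maximum Power}

Suppose now that the system consists of the $d$ observed coordinates, with common $\eta$, $T$ and mass $m\geq0$. We put
\begin{equation}
\tau_m:=\frac m\eta,\qquad\omega:=\sqrt{\frac{DJ}{6}} .
\end{equation}
Let $\mathcal P^*(\Delta t)$ be the supremum of $\mathcal P$ over initial states, feedback protocols and sensors with $\mathcal J_n\leq J\Delta t$.

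\textit{Theorem 3.} With $\theta:=2/(1+\sqrt{1+4\omega\tau_m})$,
\begin{equation}
\begin{split}
\lim_{\Delta t\to0}\beta\mathcal P^*(\Delta t)&=d\max_{\nu\geq0}\Bigl[\frac{\nu}{1+\nu\tau_m}-\frac{2\nu^3}{DJ}\Bigr]\\
&=d\,\omega\,\theta^2(1-\theta/3).
\end{split}
\label{T3}
\end{equation}
In the overdamped case, the maximum power is therefore
\begin{equation}
d\,k_{\rm B}T\sqrt{2DJ/27}.
\end{equation}

The two lines of (\ref{T3}) agree because the maximizer satisfies $\nu(1+\nu\tau_m)=\omega$, that is, $\nu=\omega\theta$. The lower bound is shown in Sec.~VI\,A.

For the upper bound, define $\Psi(\nu):=\nu/(1+\nu\tau_m)$ and $A:=(\langle I_{\rm c}\rangle+\Delta S)/(d\tau)$. We first show that
\begin{equation}
\beta\langle Q\rangle\leq d\tau\,\Psi(A)-U .
\label{inertia}
\end{equation}
For $m=0$, this is (\ref{balance}).

For $m>0$, let $\rho$ be the conditional phase-space density. Between measurements, the Kramers equation gives
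\begin{align}
\tau_m\beta\langle\dot Q\rangle&=d-\beta m\langle|v|^2\rangle,\label{Qdot}\\
\tau_m\dot S&=(\beta m)^{-1}\langle|\nabla_v\ln\rho|^2\rangle-d .
\label{Sdot}
\end{align}
Here $\bar u$ is the mean of $v$ given $x$ and the outcomes. Put
\begin{equation}
\vartheta:=\frac{\beta m}{d\tau}\int_0^\tau\langle|v-\bar u|^2\rangle\,dt .
\end{equation}
Since $\beta m/\tau_m=1/D$, Eq.~(\ref{Qdot}) yields
\begin{equation}
\beta\langle Q\rangle=d\tau(1-\vartheta)/\tau_m-U .
\end{equation}
Integration by parts gives $\langle(v-\bar u)\cdot\nabla_v\ln\rho\rangle=-d$. The Cauchy--Schwarz inequality, applied to the joint average over time, outcomes and states, turns (\ref{Sdot}) into $1+A\tau_m\geq1/\vartheta$. Thus $(1-\vartheta)/\tau_m\leq\Psi(A)$, which proves (\ref{inertia}).

Next, fix $\Delta t$ and a protocol with $\mathcal P>0$. Take a sequence of times along which $\langle Q\rangle/\tau\to\mathcal P$, and define $\nu_\tau$ by $U=d\tau\nu_\tau^3/(3\omega^2)$. Inequalities~(\ref{balance}) and (\ref{T1}) give
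\begin{equation}
\frac{\nu_\tau^3}{3\omega^2}-o(1)\leq\frac{\langle I_{\rm c}\rangle}{d\tau}\leq1.2\,\nu_\tau+o(1).
\end{equation}
Hence a subsequence of $\nu_\tau$ converges to some $\nu\leq2\omega$. Applying (\ref{T2}) with parameters that decrease to $\nu$, we obtain $\limsup A\leq\nu(1+2\omega\Delta t)^2$.

The function $\Psi$ is increasing, with slope at most one on $[0,\infty)$. Therefore (\ref{inertia}) gives
\begin{equation}
\frac{\beta\mathcal P}{d}\leq\Psi(\nu)-\frac{\nu^3}{3\omega^2}+8\omega^2\Delta t\,(1+\omega\Delta t).
\end{equation}
The last term is independent of the protocol and vanishes as $\Delta t\to0$. $\square$

\subsection{Maximum Power at Bounded Fisher Information}

Consider $d$ identical overdamped coordinates, all observed. Let $\mathcal P^*_F$ be the supremum of $\mathcal P$ over initial states, feedback protocols, sampling intervals $\Delta t$ and sensors with $\mathcal F_n\leq F\Delta t$.

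\textit{Theorem 4.} For every $d\geq1$,
\begin{equation}
\frac{d^{3/2}}{\pi e^{3/2}}\leq\frac{\beta\mathcal P^*_F}{\sqrt{DF/8}}\leq d\sqrt{d+2}.
\label{T4}
\end{equation}
Moreover, Theorem~1 holds for every process of Sec.~IV with $\mathcal J$ replaced by $(d+2)\sum_n\langle\mathcal F_n\rangle$.

By Lemma~2, the proof of Theorem~1 applies with this replacement. This gives the last statement and the upper bound. The lower bound is shown in Sec.~VI\,B. $\square$

The two sides of (\ref{T4}) differ by a factor of less than $25$ in every dimension. For $d\geq199$, the lower bound exceeds (\ref{P1}) with $J=F$. The engine of Sec.~VI\,B then outperforms every sensor with additive Gaussian noise and the same Fisher bound, however nonlinear.

\subsection{Non-Markovian Measurements}

The framework of Ref.~\cite{SU} also allows $y_n$ to depend on the trajectory $X_n:=(x_1,\dots,x_n)$. Suppose that, for every $Y_{n-1}$,
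\begin{equation}
\begin{split}
&D_{\rm KL}\bigl(P[\cdot|X_n,Y_{n-1}]\,\|\,P[\cdot|X'_n,Y_{n-1}]\bigr)\\
&\qquad\leq\frac12\sum_{k\leq n}\mathcal J_{nk}|x_k-x'_k|^2
\end{split}
\label{NM}
\end{equation}
with fixed numbers $\mathcal J_{nk}\geq0$. Put $\mathcal J:=\sum_{k\leq n\leq N}\mathcal J_{nk}$.

\textit{Theorem 5.} For any system of Sec.~II at uniform temperature, with sensors that obey (\ref{NM}) and $\limsup\mathcal J/\tau\leq J$,
\begin{equation}
\mathcal P\leq d\,k_{\rm B}T\sqrt{27DJ/32}.
\label{T5}
\end{equation}

For the proof, fix $N$ and let $\mathcal K_k:=\sum_{n=k}^N\mathcal J_{nk}$. Just before $y_k$, we add to the record a fictitious reading $o_k$ of $x_k$, with Gaussian noise of variance $1/(2\mathcal K_k)$ per component. We omit it if $\mathcal K_k=0$. The controller ignores these readings.

Let $I^o$ and $I^y$ be the total information about the current state $z$ supplied by the readings $o_k$ and $y_k$, each conditioned on all earlier readings. Let $U'$ and $\Delta S'$ be defined with the enlarged record. The argument for (\ref{balance}) gives
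\begin{equation}
\beta\langle Q\rangle\leq I^o+I^y-U'+\Delta S' .
\end{equation}

Let $M_k$ be the mean-square error of the best estimate of $x_k$ from the record up to and including $o_k$. The estimation error increases with the noise, so Eq.~(\ref{IMMSE}) gives $I^o\geq\sum_k\mathcal K_kM_k$. Applying (\ref{NM}) with $X'_n$ equal to these estimates gives $I^y\leq\frac12\sum_k\mathcal K_kM_k$. Thus $I^y\leq I^o/2$.

Conditioning on $y_k$ cannot increase the mean of $G_s$, since it cannot increase the entropy of $g$. The proof of (\ref{lin}) therefore applies to the readings $o_k$ and yields
\begin{equation}
I^o\leq sd\mathcal J+\tfrac12\sqrt{d/s}\,\bigl(\ell_0+\sqrt{D\tau U'}\bigr).
\end{equation}
Maximizing $\frac32I^o-U'$ over $U'$ gives $\beta\mathcal P\leq3sdJ/2+9dD/(64s)$. Minimizing over $s$ proves (\ref{T5}). $\square$

We close this section with the most closely related work. Bauer, Abreu and Seifert~\cite{Bauer} optimized the center and stiffness of a harmonic trap for a linear sensor. Sandberg \textit{et al.}~\cite{Sandberg} found the maximum work for a linear system observed through a Kalman filter. Taghvaei \textit{et al.}~\cite{Taghvaei} derived second laws with nonlinear filtering and optimized the linear Gaussian case. For a single measurement with Gaussian noise, Aishwarya and Li~\cite{AL} showed that a contraction applied to the signal cannot increase the information. That comparison does not determine the power, since a less informative reading leaves more uncertainty for later use. The potential $G_s$ accounts for this effect, and so allows Theorems~2 and 3 to optimize over the sensor and the protocol together.

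\section{Examples}

We now construct the engines that complete the proofs of Theorems~2--4.

\subsection{Kalman Engine}

We control each coordinate independently, so it suffices to take $d=1$. The outcome is $x_n$ plus Gaussian noise of variance $1/(J\Delta t)$. We fix $\nu>0$ and denote conditional means by $\hat x$ and $\hat v$.

\textit{Overdamped case.}
We use a cycle of the type studied in Ref.~\cite{Bauer}. After a measurement, let the conditional distribution be Gaussian with variance
\begin{equation}
C_+:=\frac{1-e^{-2\nu\Delta t}}{J\Delta t}.
\end{equation}
We apply the force $-K(t)(x-\hat x)$, with
\begin{equation}
K(t)=\frac{k_{\rm B}T}{C(t)}-\eta\nu,\qquad C(t):=C_+e^{2\nu(t-t_n)} .
\end{equation}
The conditional variance is then $C(t)$, and $\bar u=\nu(x-\hat x)$. The next measurement adds $J\Delta t$ to the inverse variance and restores $C_+$.

Each measurement supplies the information $\nu\Delta t$, so $\dot I=\nu$. As $\Delta t\to0$, we have $C(t)\to2\nu/J$ and $U/\tau\to2\nu^3/(DJ)$. Both lines of (\ref{balance}) are equalities when $P_0^\dagger$ is the final conditional density, and $\Delta S=0$. Thus (\ref{cubic}) is an equality, and $\beta\mathcal P\to\nu-2\nu^3/(DJ)$.

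\textit{Underdamped case.}
Put $c:=2\nu/J$ and $\vartheta:=1/(1+\nu\tau_m)$. We apply the force $-K(x-\hat x)+f_0(t)$, with
\begin{equation}
K=\vartheta k_{\rm B}T/c-\eta\nu-m\nu^2 .
\end{equation}
The uniform force $f_0$ is chosen to bring $\hat v$ linearly to zero during each interval. It does not affect the conditional covariance matrix $C$ of $(x,v)$.

One interval followed by one measurement maps $C$ to $C+\Delta t\,\mathcal R(C,\Delta t)$. The function $\mathcal R$ is smooth, and
\begin{equation}
\mathcal R(C,0)=LC+CL^\top+B-JC\Pi C .
\end{equation}
Here $\Pi={\rm diag}(1,0)$, $B={\rm diag}(0,2k_{\rm B}T/(m\tau_m))$, and
\begin{equation}
L=\begin{pmatrix}0&1\\-K/m&-1/\tau_m\end{pmatrix}.
\end{equation}
Substitution shows that $\mathcal R(C_*,0)=0$ for the positive definite matrix
\begin{equation}
C_*=\begin{pmatrix}c&\nu c\\ \nu c&\nu^2c+\vartheta k_{\rm B}T/m\end{pmatrix}.
\end{equation}

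The derivative of $\mathcal R(\cdot,0)$ at $C_*$ is $\delta C\mapsto L_*\delta C+\delta CL_*^\top$, with $L_*:=L-JC_*\Pi$. The trace of $L_*$ is $-2\nu-1/\tau_m<0$. Its determinant is $\vartheta k_{\rm B}T/(mc)+\nu/\tau_m+\nu^2>0$. Both eigenvalues of $L_*$ therefore have negative real parts, and the derivative is invertible. By the implicit function theorem, the map has a fixed point $C_*+O(\Delta t)$. We start from a Gaussian state with this covariance and $\hat v=0$.

Each measurement changes $\hat v$ by an amount with variance $O(\Delta t)$, so $\langle\hat v^2\rangle=O(\Delta t)$ at all times. Equation~(\ref{Qdot}) gives
\begin{equation}
\begin{split}
\beta\mathcal P&=\frac{1-\vartheta}{\tau_m}-\frac{\nu^2c}{D}+O(\Delta t)\\
&=\frac{\nu}{1+\nu\tau_m}-\frac{2\nu^3}{DJ}+O(\Delta t).
\end{split}
\end{equation}
In both cases, second moments grow at most polynomially and the mean energy is bounded. Choosing $\nu=\omega\theta$ completes the proof of Theorem~3.

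\subsection{Szilard Engine with Many Wells}

We now prove the lower bound in (\ref{T4}). Put $\mathcal F:=F\Delta t$. We choose a length $\delta>2\pi/\sqrt{\mathcal F}$ and a small $\varepsilon>0$.

\textit{Step 1: Wells.}
Take a maximal set of points $c_1,\dots,c_M$ with mutual distances at least $\delta$ in the ball of radius $e^{3/2}\delta$ about the origin. The balls of radius $\delta$ about these points cover that ball. Comparing volumes gives
\begin{equation}
\ln M\geq3d/2 .
\end{equation}
Let $\rho$ be the equal mixture of the Gaussians with centers $c_y$ and variance $\varepsilon$ per component. Each cycle starts with $x\sim\rho$, relative to an origin known to the controller.

\textit{Step 2: Measurement.}
Choose a smooth function $\varphi:[0,\infty)\to[0,\pi/2]$ that vanishes near zero, equals $\pi/2$ on $[\delta/2,\infty)$, and has $|\varphi'|\leq\sqrt{\mathcal F}/2$. Our choice of $\delta$ makes this possible. For $y=1,\dots,M$, let
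\begin{equation}
P[y|x]=\cos^2\varphi(|x-c_y|),
\end{equation}
and assign the remaining probability to a null outcome $y=0$, with $c_0:=0$.

At each $x$, at most one outcome other than $0$ is possible. The vector $(\sqrt{P[y|x]})_y$ therefore rotates through the angle $\varphi$ in a single plane within each ball, and is constant outside the balls. Hence (\ref{F}) holds.

With probability $\varepsilon$, we replace the outcome by a uniformly random one. This preserves (\ref{F}) and bounds all likelihoods away from zero. As $\varepsilon\to0$, the outcome identifies the well, so $I(x:y)\to\ln M$.

\textit{Step 3: Feedback.}
Given $y$, we transport the posterior to $\rho(\cdot-c_y)$ in time $\Delta t$. We use the interpolation of Ref.~\cite{Albergo}. Draw $x$ from the posterior and, independently, $x'$ from the target. Let $\rho_t$ be the density of $x_t:=x+t(x'-x)/\Delta t$. It obeys the continuity equation with velocity $\bar u=\langle x'-x|x_t\rangle/\Delta t$. We apply the force
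\begin{equation}
f=\eta\bar u+k_{\rm B}T\nabla\ln\rho_t ,
\end{equation}
which need not be conservative. Then $\rho_t$ solves the Fokker--Planck equation.

This force does realize $\rho_t$. Both end densities are positive, smooth and rapidly decreasing with all their derivatives, so $f$ is smooth. Both have finite Fisher information, so that of $\rho_t$ is bounded and $\int\langle|f|^2\rangle dt<\infty$. The superposition principle~\cite{Trevisan} states that a weakly continuous probability solution of a Fokker--Planck equation with integrable coefficients gives the marginals of a solution of the stochastic equation. That solution is unique because $f$ is locally Lipschitz.

By Jensen's inequality, the mean entropy production in this step is at most $\langle|x'-x|^2\rangle/(D\Delta t)$. As $\varepsilon\to0$,
\begin{equation}
\langle|x'-x|^2\rangle\to\frac1M\sum_{y=1}^M|c_y|^2\leq e^3\delta^2 .
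\end{equation}

\textit{Step 4: Return.}
We move the origin of the sensor to $c_y$, which restores the situation of Step~1. The origin performs a random walk with bounded steps, so second moments grow at most quadratically.

Since (\ref{EP}) is an equality here, the heat absorbed per cycle is $k_{\rm B}T$ times the information minus the entropy production. Letting $\varepsilon\to0$ and then $\delta\downarrow2\pi/\sqrt{F\Delta t}$, we obtain
\begin{equation}
\beta\mathcal P_F^*\geq\frac1{\Delta t}\Bigl(\frac{3d}{2}-\frac{4\pi^2e^3}{DF\Delta t^2}\Bigr).
\end{equation}
With $\Delta t^2=8\pi^2e^3/(dDF)$, the bracket equals $d$. This gives the lower bound in (\ref{T4}).

The advantage arises because the sensor only has to change over the distance between neighboring wells, while one outcome selects among exponentially many of them. The cycle can thus be shortened as $d^{-1/2}$ and still yield work proportional to $d$.

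We note that the Fisher information of this sensor vanishes near the centers of the wells. Its average over $\rho$ tends to zero with $\varepsilon$, however large $F$ and the power are. The supremum over positions in (\ref{F}) therefore cannot be replaced by an average.

\section{Conclusions}

We have bounded the power of feedback control on Langevin systems by the precision of the position sensor, with no restriction on the form of the sensor or on the memory of the controller.

In Sec.~III, we showed that the smoothed information $G_s$ controls transport and measurement together. In Sec.~V, this led to the finite-time inequalities (\ref{T1}) and (\ref{T2}). In the limit of continuous measurement, they give the sharp second law~(\ref{cubic}) and the exact maximum power~(\ref{T3}). When only the Fisher information is bounded, the overdamped maximum power instead grows as $d^{3/2}$, as shown in (\ref{T4}). In Sec.~VI, we realized these two laws with a Kalman engine and a Szilard engine.

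We have determined the optimal constant only for continuous measurement of the current position at bounded sensitivity. For arbitrary measurement times, the best constant in (\ref{P1}) lies between $\sqrt{2/27}$ and $\sqrt{1/8}$. The best constants in (\ref{T4}) and (\ref{T5}) also remain open.

\appendix

\section{Derivation of the Speed Limit}

Let $\rho(z,t)$ be the phase-space density under a fixed protocol. Define
\begin{equation}
u_i:=\begin{cases}
f_i/\eta_i-D_i\,\partial_{q_i}\ln\rho&(m_i=0),\\
v_i+(k_{\rm B}T_i/m_i)\,\partial_{v_i}\ln\rho&(m_i>0).
\end{cases}
\end{equation}
The Fokker--Planck equation and integration by parts give the standard expression~\cite{Seifert,DS}
\begin{equation}
\dot S-\sum_i\beta_i\langle\dot Q_i\rangle=\sum_i\frac{\langle u_i^2\rangle}{D_i}.
\end{equation}

We integrate the Fokker--Planck equation over all variables except $x$. The result is a continuity equation with $\bar u_i=\langle u_i|x\rangle$. For a massive coordinate, this holds because the derivative term in $u_i$ integrates to zero over $v_i$. Dropping the hidden coordinates from the sum and applying Jensen's inequality gives (\ref{EP}).

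Finally, a weakly continuous solution of the continuity equation with square-integrable velocity moves in Wasserstein distance with speed at most $\langle|\bar u|^2\rangle^{1/2}$ (Theorem~8.3.1 of Ref.~\cite{AGS}). The Cauchy--Schwarz inequality in time then gives (\ref{BB}).

\end{document}
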